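# A Phase Transition in the Martingale Kernel Independence Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The martingale test of joint independence multiplies $d$ centred Gram matrices entrywise and compares a self-normalised lower-triangular sum with a normal quantile. Its null limit is known for fixed $d$, and a half-sample split has been proposed to guard against a centring bias expected at $d\approx\sqrt n$. We ask how many variables the test can handle. We answer for every growth rate of $d$, under a non-degeneracy condition that holds for Gaussian kernels and data with densities. Each variable carries an explicit entropy, and the null limit is standard normal if and only if these entropies sum to at most $(2+o(1))\log n$. Above this threshold the limits are self-normalised stable laws, and for $d\gg\log n$ the limit is a random sign. The limits are the same with the split, without it, and with the true mean embeddings. Despite the loss of normality, the normal quantile gives a test that is asymptotically valid uniformly over all $d\ge2$ at every level up to $4.16\%$. Power does not survive: for $d\gg\log n$ it tends to zero even when all the variables are noisy copies of one signal.

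## 1 Introduction

Kernel tests of joint independence combine one Gram matrix per variable. Given $n$ observations of $(X^1,\dots,X^d)$, write $G^k$ for the centred Gram matrix of $X^k$ on $N$ of the observations. Laumann, Liu and Barahona (2026) reject independence when

$$
\eta_n:=\frac{\sum_{i=2}^N u_i}{\big(\sum_{i=2}^N u_i^2\big)^{1/2}},\qquad u_i:=\frac1i\sum_{j<i}\prod_{k=1}^d G^k_{ij},\tag{1}
$$

exceeds a standard normal quantile. No permutations are needed, and the cost is $O(dn^2)$.

The centring can be estimated from the full sample, or from one half with (1) computed on the other. Laumann et al. argue that the first choice accumulates a bias of order $d/\sqrt n$. They therefore adopt the second, called $md\mathrm{HSIC}$, and obtain its normal limit for fixed $d$. The reason for splitting concerns growing $d$, however, and the law of neither version is known in that regime.

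This paper determines both laws. Specifically, we

1. Find the **null distribution for every growth rate of $d$** (Theorem 3). Normality ends at a sharp threshold of order $\log n$. Neither the threshold nor the limits beyond it depend on the centring.
2. Prove **validity uniformly in $d$** (Theorem 5). For every critical value $z\ge\sqrt3$, the largest type-I error over all $d\ge2$ converges to the nominal value, with or without the split.
3. Prove a **complete loss of power** when $d\gg\log n$ (Theorem 7). It holds for Gaussian kernels and arbitrarily dependent bounded signals observed with independent continuous noise.

The transition arises because a product of many factors is heavy-tailed. The difficulty is that the products in (1) are dependent, signed, unequally weighted and built from estimated embeddings. We show that the largest products involve disjoint observations. We then set a few variables aside and use them to restore orthogonality among the remaining terms. For $d\gg\log n$, a separate information-theoretic argument shows that one pair of observations outweighs all the others together.

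## 2 Related Work

HSIC (Gretton et al., 2008) was extended to joint independence by Pfister et al. (2018). Products of centred kernels underlie the Lancaster test of Sejdinovic et al. (2013) and the distance multivariance of Böttcher et al. (2019). Permutation-free tests based on splitting are due to Shekhar et al. (2023) and Liu et al. (2025), and the martingale form (1) originates in the two-sample test of Chatterjee and Ramdas (2025). Yao et al. (2018) allow $d$ to grow, but they sum pairwise statistics.

Existing central limit theorems for varying kernels do not locate the threshold. Chatterjee and Ramdas (2025, Theorem 4) require the kurtosis of the kernel to be $o(\log^2n)$, which for a product means $d=O(\log\log n)$. The condition of Hall (1984) for unweighted sums requires kurtosis $o(n)$. By Jensen's inequality the logarithm of the kurtosis exceeds our entropy, so that condition fails before half of the threshold is reached.

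The closest probabilistic work concerns the random energy model (Derrida, 1981; Bovier et al., 2002) and sums of independent, identically distributed, positive random products (Khorunzhiy, 2003; Cranston and Molchanov, 2005; Kabluchko, 2009). The Gaussian-to-stable transition and the entropy equation for the stable index come from that literature. We establish them for a degenerate pairwise statistic with estimated centring. The limit laws are those of Logan et al. (1973), in the series form of LePage et al. (1981). Poisson methods for heavy-tailed $U$-statistics appear in Dabrowski et al. (2002). Lemma 6 borrows the idea of bounding a selection bias by a mutual information from Russo and Zou (2016).

## 3 Background

Let $Z_i=(X_i^1,\dots,X_i^d)$, $i\le n$, be i.i.d., where $d=d_n\ge2$. The null hypothesis $H_0$ is joint independence of the $d$ variables. Variable $k$ has a bounded kernel with measurable feature map $\phi_k$ into a separable RKHS. Since (1) is scale invariant, we take $\|\phi_k\|\le1/2$. With $\mu_k:=\mathbb E\phi_k(X^k)$, set

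$$
h_k(x,x'):=\langle\phi_k(x)-\mu_k,\phi_k(x')-\mu_k\rangle,\qquad G^k_{ij}:=\langle\phi_k(X_i^k)-\hat\mu_k,\phi_k(X_j^k)-\hat\mu_k\rangle,
$$

and $h^k_{ij}:=h_k(X^k_i,X^k_j)$. We treat three centrings together:

- *Oracle:* $N=n$ and $\hat\mu_k=\mu_k$.
- *Direct:* $N=n$ and $\hat\mu_k$ is the empirical embedding of the full sample.
- *Split:* $N=\lceil n/2\rceil$ and $\hat\mu_k$ is the empirical embedding of observations $N+1,\dots,n$. Up to relabelling, this is $md\mathrm{HSIC}$.

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or $d$. In each case $|G^k_{ij}|,|h^k_{ij}|\le1$ and $|G^k_{ij}-h^k_{ij}|\le2\|\hat\mu_k-\mu_k\|$, so

$$
\mathbb E(G^k_{ij}-h^k_{ij})^2\le C/n.\tag{2}
$$

The letters $e,f$ denote pairs $(i,j)$ with $j<i\le N$. For an array $x=(x_e)$, write

$$
T(x):=\sum_e x_e,\qquad V(x):=\sum_i\Big(\sum_{j<i}x_{ij}\Big)^2,\qquad\|x\|^2:=\sum_e x_e^2 .
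$$

Then $\eta_n=T(x)/V(x)^{1/2}$ for $x_{ij}=i^{-1}\prod_kG^k_{ij}$. The map $V^{1/2}$ is a seminorm bounded by the $\ell^1$ norm. The symbol $\circ$ denotes the entrywise product.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $\epsilon_r$ be independent fair signs. Define

$$
\zeta_\beta:=\frac{\sum_r\epsilon_r\Gamma_r^{-1/\beta}}{\big(\sum_r\Gamma_r^{-2/\beta}\big)^{1/2}},\qquad0<\beta<2.
$$

Let $\zeta_0$ be a fair sign and let $\zeta_2$ be standard normal. For $0<\beta<2$ the normalised weights $\Gamma_r^{-2/\beta}$ are Poisson–Dirichlet, with expected sum of squares $1-\beta/2$ (Pitman and Yor, 1997). Hence $\mathbb E\zeta_\beta^4=1+\beta$ on $[0,2]$, and these laws are distinct.

If $B_r$ are i.i.d. marks with $0<\mathbb E|B_1|^\beta<\infty$, the Poisson mapping theorem shows that $\{\Gamma_r^{-1/\beta}|B_r|\}$ is a rescaled copy of $\{\Gamma_r^{-1/\beta}\}$. The law of a square-summable series with fair signs does not depend on the order of its terms. Therefore

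$$
\frac{\sum_r\epsilon_r\Gamma_r^{-1/\beta}B_r}{\big(\sum_r\Gamma_r^{-2/\beta}B_r^2\big)^{1/2}}\overset d=\zeta_\beta.\tag{3}
$$

Finally, for i.i.d. standard normal $g_l$, put

$$
\Psi(z):=\sup_{r\ge1}\ \sup_{\sigma_1,\dots,\sigma_r>0}\mathbb P\Big(\sum_{l\le r}\sigma_lg_l\ge z\Big(\sum_{l\le r}\sigma_l^2g_l^2\Big)^{1/2}\Big).
$$

A theorem of Bakirov and Székely (2006) gives $\Psi(z)=1-\Phi(z)$ for $z\ge\sqrt3$, where $\Phi$ is the normal distribution function. See also Székely (2006, Theorem 3.1 and Corollary 2), who computes $\Psi(1.650)\approx0.05$.

## 4 The martingale statistic with a growing number of variables

### 4.1 Definition of the index

We call the kernel and marginal law of a variable its *type*.

**Assumption 1 (Non-degenerate types).** All types belong to a fixed finite list. For each of them:

1. $h_k(x,X^k)$ has no atoms, for almost every $x$;
2. $|h_k(x,x')|$ is not almost everywhere of the form $g(x)g(x')$;
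3. $G^k_{21}\ne0$ almost surely, for all large $n$.

Section 6 verifies these conditions for Gaussian kernels and arbitrary Lebesgue densities.

For $s>0$, define

$$
D^k:=\frac{|h^k_{21}|^s}{\mathbb E|h^k_{21}|^s},\qquad\mathcal E_k(s):=\mathbb E[D^k\log D^k],\qquad\mathcal E(s):=\sum_{k=1}^d\mathcal E_k(s).
$$

With $\Lambda_k(s):=\log\mathbb E|h^k_{21}|^s$, we have $\mathcal E_k=s\Lambda_k'-\Lambda_k$ and $\mathcal E_k'=s\Lambda_k''>0$. Bounded convergence gives $\mathcal E_k(0+)=0$. The *index* of the problem is

$$
\beta_n:=\max\{s\in(0,2]:\mathcal E(s)\le2\log n\}.
$$

The list of types is finite, so $\mathcal E(s)\asymp d$ and $\mathcal E(s')\ge(1+c)\mathcal E(s)$ for fixed $s<s'$. It follows that $\beta_n\to\beta$ if and only if

$$
\limsup\frac{\mathcal E(s)}{2\log n}<1\ \ \text{for }0<s<\beta,\qquad\liminf\frac{\mathcal E(s)}{2\log n}>1\ \ \text{for }\beta<s\le2.\tag{4}
$$

In particular, $\beta_n\to0$ exactly when $d/\log n\to\infty$. Likewise, $\beta_n\to2$ exactly when $\limsup\mathcal E(2)/\log n\le2$.

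### 4.2 Null distribution

The following lemma explains why the split has no effect on the limit. Two factors already make the centring error negligible, whatever weights multiply them.

**Lemma 2 (Two factors absorb the centring).** *Fix $L\ge2$. Let $B$ and $\hat B$ be the entrywise products of the arrays $h^k$ and $G^k$, respectively, over the same $L$ variables. Under $H_0$, for every deterministic array $w$,*

$$
\mathbb E\,T(w\circ B)^2=\mathbb E\,V(w\circ B)=\|w\|^2\,\mathbb EB_{21}^2,
$$

$$
\mathbb E\,T\big(w\circ(\hat B-B)\big)^2+\mathbb E\,V\big(w\circ(\hat B-B)\big)\le C_L\|w\|^2/n.
$$

*Proof.* The $B_e$ are orthogonal, which gives the first line.

For one variable, write $G_{ij}=\sum_{p,q}\lambda_{ip}\lambda_{jq}h(X_p,X_q)$, with deterministic coefficients satisfying $|\lambda_{ip}|\le\mathbf 1\{p=i\}+C/n$. The entry $h_{ij}$ has the same form, with $\lambda_{ip}=\mathbf 1\{p=i\}$. For any two such coefficient systems, $\sum_p|\lambda_{ip}\lambda'_{i'p}|$ is $O(1)$ if $i=i'$ and $O(1/n)$ otherwise.

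The moment $\mathbb E[h(X_p,X_q)h(X_{p'},X_{q'})]$ vanishes unless its four indices form two equal pairs. Summing over the three pairings gives

$$
|\mathbb E\,G_eG_f|+|\mathbb E\,G_eh_f|\le Cn^{|e\cap f|-2}.
$$

These moments multiply across variables. In the second-moment matrix of $\hat B-B$, each row therefore has $O(n)$ off-diagonal entries of size $O(n^{-L})$ and $O(n^2)$ of size $O(n^{-2L})$. The diagonal is $O(1/n)$ by (2). All absolute row sums are $O(1/n)$, and hence so is the operator norm. This bounds the term in $T$. Applying the same bound to each row of $w$ bounds the term in $V$. ∎

**Theorem 3 (Null distribution for every $d$).** *Let Assumption 1 and $H_0$ hold. Suppose that $\beta_n\to\beta\in[0,2]$ as $n\to\infty$, possibly along a subsequence. Then, for each of the three centrings,*

$$
\eta_n\xrightarrow{d}\zeta_\beta .
$$

*In particular,*

$$
\eta_n\xrightarrow d\mathcal N(0,1)\quad\Longleftrightarrow\quad\limsup_{n\to\infty}\frac1{\log n}\sum_{k=1}^d\mathcal E_k(2)\le2 .
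$$

*Proof sketch.* *(i) The largest products.* The $s$-th absolute moment of a product is carried by an event of probability about $e^{-\mathcal E(s)}$. There are about $n^2$ pairs, so the sample realises this moment when $\mathcal E(s)\le2\log n$. For $0<\beta<2$, the largest terms form a Poisson process with tail index $\beta$ and involve disjoint observations. For $\beta=2$, no observation carries a fixed share of the sum of squares.

*(ii) The remaining terms.* Conditionally on all but $L$ variables, the sum is a weighted degenerate $U$-statistic, and Lemma 2 removes the centring. For $0<\beta<2$, orthogonality makes the small terms negligible. For $\beta=2$, the martingale central limit theorem applies on letting $n\to\infty$ and then $L\to\infty$.

*(iii) Many variables.* For $\beta=0$, one term dominates by Lemma 6. The full proof is in Appendices A and B. ∎

**Remark 4 (Estimated bandwidths).** When $d\to\infty$, the theorem holds for any arrays $G^k$ computed from variable $k$ alone, provided that $0<|G^k_e|\le1$ and $\max_{k,e}\mathbb E(G^k_e-h^k_e)^2=O(n^{-\gamma})$ for some $\gamma>0$. The mixed moments in Lemma 2 are then $O(n^{-\gamma/2})$ for $e\neq f$. For $L>4/\gamma$, the lemma holds with $o(1)$ in place of $C_L/n$. The appendices use only this and a polynomial rate in (2).

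### 4.3 Calibration uniformly in the number of variables

**Theorem 5 (Uniform validity).** *Let Assumption 1 hold and fix one of the three centrings. Let $\alpha_n(z)$ be the supremum of $\mathbb P(\eta_n>z)$ under $H_0$, over all $d\ge2$ and all assignments of types. Then $\limsup_n\alpha_n(z)\le\Psi(z)$ for every $z>1$, and*

$$
\lim_{n\to\infty}\alpha_n(z)=1-\Phi(z)\qquad\text{for every }z\ge\sqrt3 .
$$

*Proof.* Choose a sequence of problems that attains the upper limit, and pass to a subsequence on which $\beta_n\to\beta$. By Theorem 3, the upper limit is at most $\mathbb P(\zeta_\beta\ge z)$. This probability is zero for $\beta=0$. For $\beta=2$ it equals $1-\Phi(z)$, which is at most $\Psi(z)$ on taking equal $\sigma_l$ and $r\to\infty$.

For $0<\beta<2$, apply (3) with standard normal marks. Given $(\Gamma_r)$, the ratio is the almost sure limit of the finite ratios that define $\Psi$, with $\sigma_l=\Gamma_l^{-1/\beta}$. Hence $\mathbb P(\zeta_\beta>z)\le\Psi(z)$. There is no atom at $z$: given everything except the first mark, at most two values of that mark make the ratio equal to $z$.

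For $z\ge\sqrt3$ we have $\Psi(z)=1-\Phi(z)$, and $d=2$ gives the matching lower bound. ∎

The normal quantile is thus valid uniformly in $d$ at all levels up to $1-\Phi(\sqrt3)\approx0.0416$. At level $0.05$, it suffices to raise the critical value from $1.645$ to about $1.650$.

## 5 The martingale statistic beyond logarithmically many variables

### 5.1 Dominance of a single pair

The next lemma is non-asymptotic and does not require identically distributed entries. This allows us to use it under alternatives as well as under $H_0$.

**Lemma 6 (One pair dominates).** *Let $G^1,\dots,G^d$ be independent arrays indexed by at most $n^2$ pairs, with $0<|G^k_e|\le1$. Put $t^k_e:=|G^k_e|/\mathbb E|G^k_e|$. Suppose that, for some $c\in(0,1]$ and all $k$ and $e\ne f$,*

$$
\mathbb E|G^k_e|\ge c,\qquad\mathbb E(t^k_e-t^k_f)^2\ge c.
$$

*Given constants $w_e>0$, let $\pi$ be the probability vector with $\pi_e\propto w_e\prod_k|G^k_e|$. Then, for every $\delta\in(0,1]$,*

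$$
\mathbb E\big[1-\max_e\pi_e\big]\le\frac2{c^4\delta}\sqrt{\frac{\log n}d}+\max_{k,e}\mathbb P(|G^k_e|<\delta).
$$

*Proof.* Draw a pair $e^*$ from $\pi$. The arrays are independent, so the mutual informations satisfy

$$
\sum_kI(e^*;G^k)\le I(e^*;G^1,\dots,G^d)\le2\log n.
$$

Fix $k$ with $I(e^*;G^k)\le2\log n/d$, and write $t=t^k$, so that $0<t_e\le1/c$. If $e^*$ were independent of $G^k$, then $t_{e^*}$ would have mean one. Pinsker's inequality therefore gives

$$
\mathbb Et_{e^*}-1\le c^{-1}\sqrt{\log n/d}.
$$

Let $q$ be the probability vector with $q_e\propto w_e\,\mathbb E|G^k_e|\prod_{l\ne k}|G^l_e|$. It is independent of $t$, and $\pi_e\propto q_et_e$. Since $\mathbb E\sum_eq_et_e=1$,

$$
\mathbb Et_{e^*}-1=\mathbb E\,\frac{\sum_eq_et_e^2-(\sum_eq_et_e)^2}{\sum_eq_et_e}\ge\frac c2\,\mathbb E\sum_{e\ne f}q_eq_f(t_e-t_f)^2\ge\frac{c^2}2\,\mathbb E\big[1-\max_eq_e\big].
$$

Let $e_1$ maximise $q$. The last two displays give $\mathbb E[1-q_{e_1}]\le2c^{-3}\sqrt{\log n/d}$. On the event $|G^k_{e_1}|\ge\delta$ we have $t_{e_1}\ge\delta$, and so

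$$
1-\pi_{e_1}\le\frac{(1-q_{e_1})/c}{(1-q_{e_1})/c+q_{e_1}\delta}\le\frac{1-q_{e_1}}{c\delta}.
$$

Because $e_1$ is independent of $G^k$, the complementary event has probability at most $\max_e\mathbb P(|G^k_e|<\delta)$. ∎

### 5.2 Loss of power

**Theorem 7 (No power against noisy signals).** *Use a fixed Gaussian kernel on $\mathbb R^p$ and any of the three centrings. Let $X^k=U^k+W^k$, where $(U^1,\dots,U^d)$ has an arbitrary joint law with $\|U^k\|\le R$ for a fixed $R$. Let the $W^k$ be i.i.d. with a fixed Lebesgue density, independently of the $U^k$. If $d/\log n\to\infty$, then $|\eta_n|\to1$ in probability, uniformly over the law of $(U^1,\dots,U^d)$. Hence the power tends to zero at every level below $1-\Phi(1)\approx0.159$.*

*Proof sketch.* Given the signals, the arrays $G^k$ are independent. Analyticity of the kernel and a compactness argument give the hypotheses of Lemma 6 uniformly in the signals. One term then determines both the numerator and the denominator of (1). The full proof is in Appendix C. ∎

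A product of centred kernels is known to miss dependence whose top-order interaction vanishes. Theorem 7 does not rely on this. For example, let $U^1=\dots=U^d=\pm u$ with equal probabilities, where $u\ne0$ and $d$ is even. Then

$$
\mathbb E\prod_kh^k_{21}=\big\|\tfrac12\mathbb E[\phi(u+W)-\phi(-u+W)]\big\|^{2d}>0,
$$

so the test is consistent for each fixed even $d$. Adding further copies of the same signal eventually removes all of its power.

## 6 Gaussian kernels

**Lemma 8 (Gaussian types are non-degenerate).** *A Gaussian kernel on $\mathbb R^p$ and a marginal with a Lebesgue density satisfy conditions 1–3 of Assumption 1.*

*Proof.* A non-zero element of the Gaussian RKHS is real-analytic and vanishes at infinity, so its level sets are Lebesgue-null. Applying this to $\phi(x)-\mu$, which is zero for at most one $x$, gives condition 1.

If condition 2 failed, the identity $h(x,y)^2h(x',y')^2=h(x,y')^2h(x',y)^2$ would hold on a set of positive measure, and hence everywhere by analyticity. Taking $y=x$ and $y'=x'$ gives equality in the Cauchy–Schwarz inequality. All the vectors $\phi(x)-\mu$ would then be collinear, although the $\phi(x)$ are linearly independent.

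For the oracle centring, condition 3 follows from condition 1. For the other two, $G_{21}$ is an analytic function of the sample. It is positive when the first two points equal $x$ and all the others equal some $x'\ne x$, so its zero set is null. ∎

The threshold is explicit in high ambient dimension. Take $X\sim\mathcal N(0,I_p)$ and the kernel $\exp(-\|x-x'\|^2/(2\lambda p))$ with $\lambda$ fixed. Expand the kernel to first order around $\|X-X'\|^2/(2p)=1$. Centring removes the additive terms, leaving

$$
h(X,X')=\lambda^{-1}e^{-1/\lambda}\langle X,X'\rangle/p+O_{L^4}(1/p).
$$

At $s=2$, the variable $D^k$ is therefore bounded in $L^2$ and converges in law to $g_1^2$ as $p\to\infty$. With $\gamma_{\mathrm E}$ denoting Euler's constant,

$$
\mathcal E_k(2)\to\mathbb E[g_1^2\log g_1^2]=2-\gamma_{\mathrm E}-\log2\approx0.730 .
$$

For large fixed $p$, normality thus ends at about $d=2.74\log n$. This first-order value is $23$ at $n=5{,}000$ and $38$ at $n=10^6$, where $\sqrt n$ is $71$ and $1{,}000$.

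## 7 Discussion

The number of variables that the martingale test can handle is set by the tails of the product kernel. For fixed types, splitting changes neither the range of normality nor the limits outside it. The unsplit statistic, which uses every observation in the martingale, has the same uniform guarantee on its level. Since the level is controlled for every $d$, a satisfactory type-I rate does not show that the null is normal or that the test has power.

The theorems are asymptotic, and we report no simulations. The finite list of types excludes a growing ambient dimension, where Laumann et al. observe that empirical centring does inflate the type-I error.

## References

- Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.
- Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *J. Math. Sci.* 139.
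- Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.
- Böttcher, B., Keller-Ressel, M. and Schilling, R. L. (2019). Distance multivariance: new dependence measures for random vectors. *Ann. Statist.* 47.
- Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the p-spin SK models. *Ann. Probab.* 30.
- Chatterjee, A. and Ramdas, A. (2025). A martingale kernel two-sample test. arXiv:2510.11853.
- Cranston, M. and Molchanov, S. (2005). Limit laws for sums of products of exponentials of iid random variables. *Israel J. Math.* 148.
- Dabrowski, A. R., Dehling, H., Mikosch, T. and Sharipov, O. (2002). Poisson limits for U-statistics. *Stochastic Process. Appl.* 99.
- Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B. and Smola, A. (2008). A kernel statistical test of independence. *NeurIPS*.
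- Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Kabluchko, Z. (2009). Limiting distributions for sums of independent random products. arXiv:0904.4127.
- Khorunzhiy, O. (2003). Limit theorem for sums of products of random variables. *Markov Process. Related Fields* 9.
- Laumann, F., Liu, Z. and Barahona, M. (2026). A martingale kernel independence test. arXiv:2605.22549.
- LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* 9.
- Liu, Z., Peach, R. L. and Barahona, M. (2025). Permutation-free high-order interaction tests. *ICML*.
- Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* 1.
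- Pfister, N., Bühlmann, P., Schölkopf, B. and Peters, J. (2018). Kernel-based tests for joint independence. *J. R. Stat. Soc. B* 80.
- Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.
- Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes*. Springer.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Sejdinovic, D., Gretton, A. and Bergsma, W. (2013). A kernel test for three-variable interactions. *NeurIPS*.
- Shekhar, S., Kim, I. and Ramdas, A. (2023). A permutation-free kernel independence test. arXiv:2212.09108.
- Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36.
- Székely, G. J. (2006). Student's t-test for scale mixture errors. *IMS Lecture Notes Monogr. Ser.* 49. arXiv:math/0610838.
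- Yao, S., Zhang, X. and Shao, X. (2018). Testing mutual independence in high dimension via distance covariance. *J. R. Stat. Soc. B* 80.

## A The largest entries of the product

**Lemma 9 (Largest entries).** *Let Assumption 1 and $H_0$ hold, with $d\to\infty$ and $\beta_n\to\beta\in(0,2]$. There are constants $b_n>0$ such that the arrays*

$$
a_{ij}:=\frac1{ib_n}\prod_kh^k_{ij},\qquad\hat a_{ij}:=\frac1{ib_n}\prod_kG^k_{ij}
$$

*have the following properties.*

*(a) Suppose $\beta<2$. For every $y>0$, the points $a_e$ outside $[-y,y]$ converge in law to the points $\epsilon_r\Gamma_r^{-1/\beta}$ outside $[-y,y]$. The corresponding pairs are disjoint with probability tending to one. Moreover,*

$$
\lim_{y\downarrow0}\limsup_n\sum_e\mathbb E[a_e^2;|a_e|\le y]=0 .
$$

*(b) Suppose $\beta=2$. Then $\max_v\sum_{e\ni v}a_e^2=o_P(\|a\|^2)$.*

*(c) In both cases, $\|\hat a-a\|=o_P(\|a\|)$.*

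The rest of this appendix proves the lemma. By (4), $d=O(\log n)$. Write

$$
\Pi_e:=\prod_kh^k_e,\qquad\Lambda:=\sum_k\Lambda_k,\qquad D_e:=|\Pi_e|^se^{-\Lambda(s)},
$$

and drop the subscript when $e=(2,1)$. Let $\mathbb P_s$ be the law with density $D$, under which the factors of $\Pi$ remain independent. Put $S:=\log|\Pi|$, $\bar S:=S-\Lambda'(s)$ and $\sigma^2:=\Lambda''(s)$. For $s$ in a compact subset of $(0,2]$, we have $\sigma^2\asymp d$.

**Step 1: A local limit theorem with signs.** Let $\varphi$ be the standard normal density. For each $\Delta>0$, uniformly in $x$ and in such $s$,

$$
\sigma\,\mathbb P_s\big(\bar S\in[x,x+\Delta],\ \pm\Pi>0\big)=\tfrac12\Delta\,\varphi(x/\sigma)+o(1).\tag{5}
$$

We follow the Fourier argument of Stone (1965). For $\iota\in\{0,1\}$, the function $\chi^\iota_k(s,t):=\mathbb E_s[\operatorname{sgn}(h^k_{21})^\iota|h^k_{21}|^{\mathrm it}]$ is jointly continuous. Its modulus is below one unless $\iota=t=0$, because $h^k_{21}$ is atomless and, being centred, takes both signs. Under $\mathbb P_s$, the variables $\log|h^k_{21}|$ have bounded third absolute moments and variances bounded below. On each bounded interval of $t$, we thus have

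$$
\Big|\prod_k\chi_k^0\Big|\le e^{-cdt^2},\qquad\Big|\prod_k\chi_k^1\Big|\le e^{-cd}.
$$

Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, Lyapunov's theorem and dominated convergence give, uniformly in $x$,

$$
\sigma\,\mathbb E_sf(\bar S-x)=\varphi(x/\sigma)\int f+o(1),\qquad\sigma\,\mathbb E_s[\operatorname{sgn}(\Pi)f(\bar S-x)]=o(1).
$$

Add and subtract these relations. The indicator of $[0,\Delta]$ lies between two such functions with arbitrarily close integrals, which proves (5).

**Step 2: Choice of scale.** The function $F(\ell):=\mathbb E\min(e^{2(S-\ell)},1)$ is continuous and non-increasing from $1$ to $0$. Choose $\ell_n$ with $N^2F(\ell_n)=2$, and set $b_n:=e^{\ell_n}/N$. For $0<s\le2$,

$$
F(\ell)=e^{\Lambda(s)-s\ell}\,\mathbb E_s\psi_s(S-\ell),\qquad\psi_s(x):=\min(e^{(2-s)x},e^{-sx})\le1.\tag{6}
$$

For fixed $s$, (5) and (6) give $cd^{-1/2}e^{-\mathcal E(s)}\le F(\Lambda'(s))\le e^{-\mathcal E(s)}$. By (4), it follows that eventually $\ell_n>\Lambda'(s)$ if $s<\beta$, and $\ell_n<\Lambda'(s)$ if $\beta<s\le2$.

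From now on, let $s=s_n$ solve $\Lambda'(s)=\ell_n$ if $\ell_n<\Lambda'(2)$, and let $s=2$ otherwise. Then $s\to\beta$. In either case,

$$
\psi_s(S-\ell_n)\ge e^{-(2-s)K}\quad\text{whenever }-K\le\bar S\le0.\tag{7}
$$

Put $\kappa:=N^2e^{\Lambda(s)-s\ell_n}=2/\mathbb E_s\psi_s(S-\ell_n)$. By (5) and (7), $2\le\kappa\le C\sqrt d$. Since $a_{ij}=(N/i)e^{-\ell_n}\Pi_{ij}$ and $s\le2$,

$$
|a_{ij}|^s\le\kappa D_{ij}/i^2 .\tag{8}
$$

**Step 3: Expected number of large entries.** Fix $y>0$, and let $\nu_n(y):=\sum_e\mathbb P(|a_e|>y)$ and $A:=N\min(e^{S-\ell_n}/y,1)$. Then $\nu_n(y)=\mathbb E\binom q2$, where $q\in[A-1,A]$ counts the indices $i\le N$ with $i<Ne^{S-\ell_n}/y$. We have

$$
0\le\tfrac12A^2-\binom q2\le\tfrac32A,\qquad A^2\le\kappa D/y^s.
$$

Each non-constant $D^k$ satisfies $\mathbb E(D^k)^{1/2}<1$, so $\mathbb ED^{1/2}\le e^{-cd}$ and $\mathbb EA\to0$. Thus $\nu_n(y)$ is at most, and within $o(1)$ of,

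$$
\tfrac12\mathbb EA^2=y^{-s}\,\frac{\mathbb E_s\psi_s(S-\ell_n-\log y)}{\mathbb E_s\psi_s(S-\ell_n)}.\tag{9}
$$

The same calculation applies to $\sum_e\mathbb P(\pm a_e>y)$, with $\mathbf 1\{\pm\Pi>0\}$ inserted in the numerator.

Suppose $\beta<2$. Eventually $S-\ell_n=\bar S$, and $\psi_s\to\psi_\beta$ uniformly, with a common envelope $e^{-c|x|}$. By (5) and Riemann sums,

$$
\sigma\,\mathbb E_s[\psi_s(\bar S-\log y);\pm\Pi>0]\to\tfrac12\varphi(0)\int\psi_\beta,
$$

and the left side is bounded uniformly in $y$. Hence

$$
\sum_e\mathbb P(\pm a_e>y)\to\tfrac12y^{-\beta},\qquad\nu_n(y)\le Cy^{-s}\ \text{ for all }y>0.\tag{10}
$$

Suppose $\beta=2$. Since $K$ in (7) is arbitrary, (5) gives $\sigma\,\mathbb E_s\psi_s(S-\ell_n)\to\infty$. The numerator and denominator in (9) differ by at most

$$
\int|\psi_s'|\cdot\sup_x\mathbb P_s(|S-x|\le|\log y|)=O(1/\sigma),
$$

so their ratio tends to one. Also, $\frac12\mathbb EA^2\le y^{-2}$ for $y\le1$, by the choice of $\ell_n$. Hence

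$$
\nu_n(y)\to y^{-2},\qquad\nu_n(y)\le y^{-2}\ \text{ for }y\le1.\tag{11}
$$

**Step 4: Large entries do not share observations.** For $v\in e$, let $R_v:=\mathbb E[D_e\mid Z_v]$. It has mean one and factorises as $\prod_kr_k(X^k_v)$, where $r_k(X_1^k):=\mathbb E[D^k\mid X^k_1]$.

The function $\theta\mapsto\mathbb E[(D^k)^{1-\theta}r_k(X_1^k)^{2\theta}]$ equals one at $\theta=0$. By symmetry, its right derivative there is

$$
-\,\mathbb E\Big[D^k\log\frac{D^k}{r_k(X^k_1)\,r_k(X^k_2)}\Big].
$$

This is minus the mutual information between $X_1^k$ and $X_2^k$ under the tilted law. It is strictly negative by condition 2 of Assumption 1. Applying this at $s=\beta$ and using continuity in $s$, we obtain fixed $\theta\in(0,1/2)$ and $\delta>0$ such that, for large $n$,

$$
\mathbb E[D^{1-\theta}R_1^{2\theta}]\le e^{-4\theta\delta d}.
$$

Call $(i,j)$ *good* if $e^{\delta d}\max(R_i,R_j)\le i$. By (8), $\min(a_{ij}^2,1)\le(\kappa D_{ij}/i^2)^{1-\theta}$. Since $\sum_{1\le i<x}i^{2\theta-1}\le x^{2\theta}/(2\theta)$,

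$$
\sum_e\mathbb E[\min(a_e^2,1);\,e\text{ not good}]\le\frac\kappa\theta\,e^{2\theta\delta d}\,\mathbb E[D^{1-\theta}R_1^{2\theta}]\to0.\tag{12}
$$

Put $Y_e:=\min(a_e^2,1)\mathbf 1\{e\text{ good}\}$ and $M_v:=\max(v,e^{\delta d}R_v)$. For $v\in\{i,j\}$, (8) gives

$$
\mathbb E[Y_{ij}\mid Z_v]\le\kappa R_v\,i^{-2}\,\mathbf 1\{i\ge M_v\}.
$$

Summing over row $v$ and column $v$ yields $\sum_{e\ni v}\mathbb E[Y_e\mid Z_v]\le3\kappa R_v/M_v$. The $R_v$ are identically distributed, and $\sum_{v\ge1}\max(v,x)^{-2}\le2/x$. Therefore

$$
\sum_v\mathbb E\Big(\sum_{e\ni v}\mathbb E[Y_e\mid Z_v]\Big)^2\le18\kappa^2e^{-\delta d}\to0 .
$$

Entries at distinct pairs that contain $v$ are conditionally independent given $Z_v$. With Jensen's inequality, this gives

$$
\sum_{|e\cap f|=1}\mathbb E[Y_eY_f]+\sum_{e\cap f\ne\emptyset}\mathbb EY_e\,\mathbb EY_f\to0.\tag{13}
$$

**Step 5: Poisson convergence.** Let $J$ be a finite union of intervals bounded away from zero, and let $I_e:=\mathbf 1\{a_e\in J,\ e\text{ good}\}$. Then $I_e\le C_JY_e$, and $I_e$ is independent of the family $\{I_f:f\cap e=\emptyset\}$. The Chen–Stein bound (Arratia et al., 1989, Theorem 1) states that the total variation distance between $\sum_eI_e$ and a Poisson variable of the same mean is at most a constant times

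$$
\sum_{|e\cap f|=1}\mathbb E[I_eI_f]+\sum_{e\cap f\ne\emptyset}\mathbb EI_e\,\mathbb EI_f .
$$

This tends to zero by (13). By (12), including the pairs that are not good changes the count by $o(1)$ in $L^1$. Means and void probabilities therefore converge, which implies convergence of the point processes (Resnick, 1987, Proposition 3.22).

For $\beta<2$, (10) identifies the limit as $\{\epsilon_r\Gamma_r^{-1/\beta}\}$. Disjointness follows from (12) and (13). Moreover,

$$
\sum_e\mathbb E[a_e^2;|a_e|\le y]\le\int_0^y2t\,\nu_n(t)\,dt\le Cy^{2-s}.
$$

This proves (a).

For $\beta=2$, we use symmetric sets $J$. By (11), the points $|a_e|$ converge to $\{\Gamma_r^{-1/2}\}$. Hence $\max_e|a_e|=O_P(1)$, and $\|a\|\to\infty$ in probability because $\sum_r\Gamma_r^{-1}=\infty$. By (11) and (13),

$$
\mathbb E\sum_v\Big(\sum_{e\ni v}Y_e\Big)^2\le2\int_0^14t^3\nu_n(t)\,dt+o(1)\le4+o(1).
$$

Together with (12) and the tightness of $\max_e|a_e|$, this gives $\max_v\sum_{e\ni v}a_e^2=O_P(1)$. This proves (b).

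**Step 6: Estimated centring.** By (2), $\mathbb E|G^k_e-h^k_e|^s\le Cn^{-s/2}$, and

$$
\mathbb E|G^k_e|^s\le\mathbb E|h^k_e|^s+2\,\mathbb E|G^k_e-h^k_e|^{\min(s,1)}\le(1+Cn^{-c})\,\mathbb E|h^k_e|^s .
$$

Replace the $d$ factors one at a time, and use $|\sum_{k\le d}z_k|^s\le d\sum_k|z_k|^s$. Independence across variables and (8) give

$$
\sum_e\mathbb E|\hat a_e-a_e|^s\le Cd^2n^{-s/2}(1+Cn^{-c})^d\sum_e\mathbb E|a_e|^s\le Cd^2n^{-s/2}\kappa\log n\to0 .
$$

Since $s\le2$, it follows that $\|\hat a-a\|\to0$ in probability. Step 5 shows that $1/\|a\|=O_P(1)$, which proves (c). ∎

## B Proof of the null distribution

We prove Theorem 3. By passing to subsequences, we may assume that $d$ is constant or tends to infinity.

**Step 1: Reduction to oracle centring when $\beta>0$.** If $d\to\infty$, fix $L\ge2$. Removing $L$ variables does not affect (4), so Lemma 9 supplies arrays $a$ and $\hat a$ for the first $d-L$ variables. If $d$ is constant, take $L=d$ and $a_{ij}=\hat a_{ij}=1/i$.

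Let $B$ and $\hat B$ be the products over the last $L$ variables. They are independent of $(a,\hat a)$, and $\eta_n$ equals $T/V^{1/2}$ evaluated at $\hat a\circ\hat B$. Write

$$
\hat a\circ\hat B-a\circ B=(\hat a-a)\circ B+\hat a\circ(\hat B-B).
$$

Lemma 2, applied conditionally on $(a,\hat a)$, and Lemma 9(c) give

$$
(T,V^{1/2})(\hat a\circ\hat B)=(T,V^{1/2})(a\circ B)+o_P(\|a\|).\tag{14}
$$

**Step 2: A martingale bound.** Let $H$ be the kernel defined by $H(Z_i,Z_j)=B_{ij}/(\mathbb EB_{21}^2)^{1/2}$. It is bounded by a constant $K_L$. Put

$$
H_2(z,z'):=\mathbb E[H(Z_1,z)H(Z_1,z')],\qquad\tau:=\mathbb EH_2(Z_1,Z_2)^2 .
$$

The number $\tau$ is the product, over the $L$ variables, of $\sum_r\lambda_r^4/(\sum_r\lambda_r^2)^2$, where the $\lambda_r$ are the eigenvalues of $h_k$. Condition 2 of Assumption 1 excludes rank one, so $\tau\le\tau_0^L$ for some $\tau_0<1$.

Let $w$ be a deterministic array with $\|w\|=1$, viewed as a strictly lower-triangular matrix. Define

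$$
u_i:=\sum_{j<i}w_{ij}H(Z_i,Z_j),\qquad\rho(w):=K_L^4\max_v\sum_{e\ni v}w_e^2+\tau\|w^\top w\|_F^2 .
$$

The $u_i$ are martingale differences. Given $Z_i$, the terms of $u_i$ are independent and centred, so

$$
\sum_i\mathbb Eu_i^4\le3K_L^4\sum_i\Big(\sum_jw_{ij}^2\Big)^2\le3\rho(w).
$$

The predictable variation is

$$
\sum_j(w^\top w)_{jj}H_2(Z_j,Z_j)+2\sum_{j<l}(w^\top w)_{jl}H_2(Z_j,Z_l).
$$

It has mean one, and its terms are uncorrelated, so its variance is at most $2\rho(w)$. Its mean squared difference from $\sum_iu_i^2$ is at most $\sum_i\mathbb Eu_i^4$.

By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), $(\sum_iu_i,(\sum_iu_i^2)^{1/2})$ converges in law to $(\zeta_2,1)$ along any sequence with $\rho(w)\to0$. The bounded-Lipschitz distance between these two laws is therefore at most $\omega(\rho(w))$, for a universal bounded non-decreasing function $\omega$ with $\omega(0+)=0$.

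**Step 3: The case $\beta=2$.** Suppose first that $d$ is constant. Then $\|a\|^2\sim\log N$ and $\sum_{e\ni v}a_e^2\le2$. Also $(a^\top a)_{jl}\le1/\max(j,l)$, so $\|a^\top a\|_F^2=O(\log N)$. Hence $\rho(a/\|a\|)\to0$, and Step 2 with (14) gives the normal limit.

Now suppose that $d\to\infty$. Apply Step 2 conditionally on $a$, with $w=a/\|a\|$. Since $\|w^\top w\|_F\le1$, Lemma 9(b) gives $\rho(w)\le\tau_0^L+o_P(1)$. By (14), the law of

$$
\frac{(T,V^{1/2})(\hat a\circ\hat B)}{\|a\|\,(\mathbb EB_{21}^2)^{1/2}}
$$

is within $\omega(2\tau_0^L)+o(1)$ of the law of $(\zeta_2,1)$. The ratio of its two coordinates is $\eta_n$, whatever the value of $L$. Letting $L\to\infty$ proves that $\eta_n\xrightarrow d\zeta_2$.

**Step 4: The case $0<\beta<2$.** Keep $L$ fixed, and pass to a subsequence on which the last $L$ types are fixed. Let $x^y_e:=a_eB_e\mathbf 1\{|a_e|>y\}$. When the retained pairs are disjoint, their marks $B_e$ are conditionally i.i.d., and $V(x^y)=\sum_e(x^y_e)^2$. By Lemma 9(a), $(T,V)(x^y)$ converges in law to

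$$
\Big(\sum_r\epsilon_r\Gamma_r^{-1/\beta}B_r,\ \sum_r\Gamma_r^{-2/\beta}B_r^2\Big),
$$

where both sums are restricted to $\Gamma_r^{-1/\beta}>y$ and the $B_r$ are independent copies of $B_{21}$. As $y\downarrow0$, these sums converge almost surely to the full series.

By Lemma 2, both $\mathbb ET^2$ and $\mathbb EV$ of the remainder $a\circ B-x^y$ are at most $\sum_e\mathbb E[a_e^2;|a_e|\le y]$. Lemma 9(a) therefore allows the truncation to be removed (Billingsley, 1999, Theorem 3.2). It also shows that $\|a\|=O_P(1)$, so the error in (14) is $o_P(1)$. The limit of $V$ is positive almost surely, and (3) gives $\eta_n\xrightarrow d\zeta_\beta$.

**Step 5: The case $\beta=0$.** Here $d/\log n\to\infty$. By condition 1 of Assumption 1, $h^k_e\ne0$ and $|h^k_e|\ne|h^k_f|$ almost surely for $e\ne f$. There are finitely many types, and two distinct pairs are either adjacent or disjoint. By (2) and condition 3, the hypotheses of Lemma 6 therefore hold for large $n$, with a fixed $c$. In addition,

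$$
\lim_{\delta\downarrow0}\limsup_n\max_{k,e}\mathbb P(|G^k_e|<\delta)=0.\tag{15}
$$

Fix $L$, and let $x_{ij}:=i^{-1}\prod_{k\le d-L}G^k_{ij}$. Let $e_1$ maximise $|x_e|$. Lemma 6 and (15) give $\sum_{e\ne e_1}|x_e|=o_P(|x_{e_1}|)$.

The product $\hat B$ of the last $L$ arrays is independent of $x$ and bounded by one, and $1/|\hat B_{e_1}|=O_P(1)$ by (15). The pair $e_1$ thus also dominates the $\ell^1$ norm of $x\circ\hat B$. Consequently,

$$
\eta_n=\operatorname{sgn}(x_{e_1})\operatorname{sgn}(\hat B_{e_1})+o_P(1).
$$

The mean of this sign has modulus at most $\prod_{k>d-L}|\mathbb E\operatorname{sgn}G^k_{21}|$. For each type, $|\mathbb E\operatorname{sgn}G^k_{21}|\to|\mathbb E\operatorname{sgn}h^k_{21}|<1$. Letting $n\to\infty$ and then $L\to\infty$ proves that $\eta_n\xrightarrow d\zeta_0$.

**Step 6: The criterion for normality.** Every subsequence of $(\beta_n)$ has a convergent further subsequence, and $\zeta_\beta$ is normal only for $\beta=2$. Hence $\eta_n$ is asymptotically standard normal if and only if $\beta_n\to2$. By Section 4.1, this is the stated entropy condition. ∎

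## C Proof of the loss of power

We prove Theorem 7. Condition throughout on all the signals $U^k_i$. The arrays $G^k$ are then independent. Their entries are non-zero almost surely, by the analyticity argument of Lemma 8.

**Step 1: Deterministic centring.** The set $\{\mathbb E\phi(u+W):\|u\|\le R\}$ is compact, because $\phi$ is Lipschitz. Its closed convex hull $\mathcal C$ is therefore compact. For each of the three centrings, the conditional mean $\bar\mu_k$ of $\hat\mu_k$ lies in $\mathcal C$, and $\mathbb E\|\hat\mu_k-\bar\mu_k\|^2\le C/n$. Uniformly in the signals, $G^k_{ij}$ is thus within $O(n^{-1/2})$ in $L^2$ of

$$
\tilde h_{ij}:=\langle\phi(u_i+W_i)-\bar\mu,\ \phi(u_j+W_j)-\bar\mu\rangle,
$$

where $u_i=U^k_i$, $W_i=W_i^k$ and $\bar\mu=\bar\mu_k$.

**Step 2: Uniform non-degeneracy.** Fix the $u_i$ in the ball of radius $R$, and fix $\bar\mu\in\mathcal C$. Almost surely $\phi(u_j+W_j)\ne\bar\mu$. As in Lemma 8, $\tilde h_{ij}$ is then atomless given $W_j$, and likewise given $W_i$. In particular, $\mathbb E|\tilde h_e|>0$. For $e\ne f$, condition on every noise variable except one whose index lies in $e\setminus f$. This shows that

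$$
\mathbb E\Big(\frac{|\tilde h_e|}{\mathbb E|\tilde h_e|}-\frac{|\tilde h_f|}{\mathbb E|\tilde h_f|}\Big)^2>0.
$$

Both expectations depend continuously on $\bar\mu$ and on at most four of the $u_i$. By compactness, they are bounded below by a positive constant.

The continuous functions $\mathbb E(1-|\tilde h_e|/\delta)_+$ of the same parameters decrease to zero as $\delta\downarrow0$. By Dini's theorem they do so uniformly. By Step 1, the hypotheses of Lemma 6 and the bound (15) therefore hold for the arrays $G^k$ when $n$ is large, uniformly in the signals.

**Step 3: Conclusion.** Apply Lemma 6 with $w_{ij}=1/i$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives $\max_e\pi_e\to1$ in probability, uniformly in the signals. Both $|T|$ and $V^{1/2}$ are then $1+o_P(1)$ times the modulus of the largest term, so $|\eta_n|\to1$. Integrating over the signals completes the proof. ∎
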